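# The Locality of Capacitated Covering: Tight Trade-offs between Cost, Capacity Violation and Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how many rounds are needed to solve covering problems with hard capacities almost optimally in the LOCAL model, where messages and local computation are unrestricted. For feasible instances of capacitated vertex cover and dominating set, we give a randomized algorithm with expected cost at most $(1+\delta)\mathtt{opt}$ that puts load at most $\lceil(1+\epsilon)B\rceil$ on a vertex of capacity $B$. It takes $O(\log n/(\epsilon\delta))$ rounds, whatever the weights. We prove that $\Omega(\log n/(\epsilon\delta))$ rounds are necessary when $\epsilon$ and $\delta$ are below absolute constants and $\epsilon\delta\ge n^{-1/4}$, already for vertex cover with unit weights and uniform capacities.

The algorithm extends to mixed packing–covering programs in which the variables that consume capacity may be fractional. If these variables must be integers too, the general problem is much harder. A fixed violation factor $\beta\ge1$ then takes $n^{1/\lfloor\beta\rfloor}$ rounds, up to a logarithmic factor, and the best factor achievable in polylogarithmic time is $\Theta(\log n/\log\log n)$.

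**Keywords:** Vertex Cover, Hard Capacities, Distributed Algorithms, Approximation Schemes, Lower Bounds

## 1 Introduction

An instance of *capacitated vertex cover* (capVC) is an $n$-vertex graph in which every vertex $v$ has a weight $\mathtt{wt}_v\ge0$ and an integer capacity $B_v\ge1$. One has to buy a set $C$ of vertices and assign each edge to an endpoint in $C$. The *load* of $v$, which is the number of edges it receives, may not exceed $B_v$. We write $\mathtt{opt}$ for the least possible weight of $C$.

Grandoni, Könemann, Panconesi and Sozio [16] began the distributed study of this problem. Their algorithm achieves weight $(2+\epsilon)\mathtt{opt}$ and loads $(4+\epsilon)B_v$ in $O(\log(nW)/\epsilon)$ rounds, where $W$ is the ratio between the extreme weights. They also showed that some overload is unavoidable: an approximation algorithm with loads below $(1+\epsilon)B_v$ needs $\Omega(1/\epsilon)$ rounds. These results raise a basic question. How close can a distributed algorithm come, in a given time, to the optimal cost and to the true capacities simultaneously?

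We answer this question in the LOCAL model. Nodes have distinct identifiers, know $n$, and exchange messages of any size with their neighbors in synchronous rounds. We consider two generalizations of capVC.

In *capacitated covering* (capCov) the network is a bipartite graph of clients and servers. Each server has a weight and a capacity, and each client must be assigned to an adjacent server that has been bought. Assigning $j$ to $v$ adds a *size* $s_{jv}\ge0$ to the load of $v$ and a nonnegative *price* to the cost. Both capVC and capacitated dominating set are special cases with sizes in $\{0,1\}$ and no prices.

More generally, a *capacitated program* has nonnegative data and the form

$$
\begin{aligned}
\min\quad & c\cdot x+d\cdot y\\
\text{s.t.}\quad & Ax+A'y\ge a &&\text{(demand rows)}\\
& Py\le b+P'x &&\text{(capacity rows)}\\
& 0\le x\le u,\quad x\text{ integer},\quad y\ge0 .
\end{aligned}
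$$

The program is *divisible* if $y$ is real and *indivisible* if $y$ must be integer. A solution has *violation* $\beta$ if it satisfies $Py\le\beta(b+P'x)$ in place of the capacity rows. The network has a node for each variable and each row, $n$ in total, and a link for each nonzero coefficient.

**Related work.** Sequentially, weighted capVC is as hard to approximate as set cover [4], and the greedy algorithm gives a logarithmic ratio [24]. For unit weights there is a 2-approximation [12].

For distributed capacitated dominating set, Kuhn and Moscibroda [17] showed that exact capacities make the problem global. With relaxed capacities they obtained an $O(\log\Delta)$-approximation in polylogarithmic time, where $\Delta$ is the maximum degree.

Without capacities, distributed approximation schemes are well understood. They were given for covering linear programs by Kuhn, Moscibroda and Wattenhofer [18], and for covering integer programs by Ghaffari, Kuhn and Maus [14]. Chang and Li [3] reduced the time for a $(1+\delta)$-approximation of the latter to $\tilde O(\log n/\delta)$, and $\Omega(\log n/\delta)$ rounds are necessary [15, 10, 3]. The integer algorithms take a union of local solutions, which can overload a server by a factor of two or more.

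Linear programs that mix packing and covering rows, and the associated allocation problems, are treated in [11, 6, 1]. There, no integer decisions about which servers to buy have to be made. To our knowledge, no distributed approximation scheme was known for capVC or capacitated dominating set on general graphs.

**Our contribution.** The first result is an approximation scheme for all divisible programs.

**Theorem 1** *Let $\epsilon,\delta\in(0,1]$. There is a randomized $O(\log n/(\epsilon\delta))$-round algorithm that, on every feasible divisible program, always outputs a solution with violation $1+\epsilon$. Its cost is at most $(1+\delta)\mathtt{opt}$ in expectation, and also with probability at least $0.99$. The same cost and violation can be achieved deterministically in $(\log n)^{O(1)}/(\epsilon\delta)$ rounds.*

For capacitated covering the assignment can be made integral within the same time.

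**Theorem 2** *On every feasible* capCov *instance, one can compute a set of servers and an integral assignment with the cost and round bounds of Theorem 1. The load of each server $v$ is at most $(1+\epsilon)B_v+\max_j s_{jv}$. If all sizes are in $\{0,1\}$, it is at most $\lceil(1+\epsilon)B_v\rceil$.*

The ceiling cannot be dropped, as the unit-capacity ring of [16] shows.

These algorithms solve subinstances exactly. Any sequential $\alpha$-approximation can be used instead, and the cost bound is then multiplied by $\alpha$. All other steps of the randomized algorithms take polynomially many arithmetic operations. With polynomial local computation we thus get ratio $2+\delta$ for unit-weight capVC, using [12]. Using [24], we get ratio $(1+\delta)(1+\ln(\Delta+1))$ for weighted capVC and capacitated dominating set.

Our round bounds do not depend on the weights, a property asked for in [16]. However, the algorithm of [16] uses short messages and ours do not.

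The next theorem shows that the product $\epsilon\delta$ is inherent.

**Theorem 3** *There is a constant $c>0$ such that the following holds for all large $n$. Let $\epsilon\le1/4$, $\delta\le1/2000$ and $\epsilon\delta\ge n^{-1/4}$, and consider any randomized algorithm that runs for at most $c\log n/(\epsilon\delta)$ rounds. There is a feasible $n$-vertex* capVC *instance, with unit weights and a uniform capacity $B$, on which the algorithm has probability $o(1)$ of finding a cover of weight at most $(1+\delta)\mathtt{opt}$ that admits loads at most $\lceil(1+\epsilon)B\rceil$. If its cover always admits such loads, then its expected weight exceeds $(1+\delta)\mathtt{opt}$.*

*This holds even if the assignment may be fractional and need not be output.*

In this range the randomized complexity is therefore $\Theta(\log n/(\epsilon\delta))$. For $\epsilon=\delta$ it is $\Theta(\log n/\epsilon^2)$. By contrast, the linear relaxation of capVC needs only $O(\log n/\epsilon)$ rounds (Section 3.1). The extra factor comes from the interaction of capacities with integer decisions.

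Finally we treat general indivisible programs.

**Theorem 4** *Let $k\ge1$ be an integer and $\delta\in(0,1]$.*

*(i) On every feasible indivisible program, violation $k$ and cost at most $(1+\delta)\mathtt{opt}$ can be achieved with probability at least $0.9$ in $O((n^{1/k}+1/\delta)\log n)$ rounds.*

*(ii) An algorithm that achieves violation less than $k+1$ with probability at least $1/2$ on every feasible indivisible program needs more than $n^{1/k}/(128k^3)-3$ rounds. This holds even with no $x$-variables, no costs, $0/1$ coefficients and unit right-hand sides.*

Hence the best violation achievable in polylogarithmic time is $\Theta(\log n/\log\log n)$. In particular, the approximation schemes of [14, 3] cannot be extended to mixed packing–covering integer programs with any constant violation. The case $k=1$ of (ii) corresponds to the ring example of [16]. Coiteux-Roy et al. [5] found the same exponents $1/k$ for approximate graph coloring, and we use their way of turning a locally feasible instance into a lower bound.

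**Organization of the paper.** Section 2 constructs overlapping clusters whose influence fades out gradually. Section 3 uses them to interpolate between local solutions and proves Theorems 1 and 2. The interpolation takes place in strips of width about $1/\epsilon$, in which several solutions must be paid for, so the strips may occupy only a $\delta$ fraction of the network. Section 4 shows that this cost is unavoidable and proves Theorem 3. Section 5 proves Theorem 4.

## 2 A soft decomposition

A *soft decomposition* of a network is a family of nonnegative functions $\phi_i$ on its nodes, one for each node $i$, such that $\sum_i\phi_i(v)=1$ for all $v$. Its *radius* is the largest distance between $i$ and a node $v$ with $\phi_i(v)>0$. Let $N(v)$ be the ball of radius 3 around $v$, and define

$$\psi_i(v)=\max_{u\in N(v)}\phi_i(u),\qquad K_v=|\{i:\psi_i(v)>0\}|\ge1 .$$

The sum $\sum_i\psi_i(v)$ will bound the violation at $v$, and $K_v$ will bound how often $v$ is paid for.

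**Lemma 1** *For $\epsilon,\delta\in(0,1]$, a random soft decomposition of radius $O(\log n/(\epsilon\delta))$ can be computed in $O(\log n/(\epsilon\delta))$ rounds such that, for every $v$,*

*(a) $\sum_i\psi_i(v)\le1+\epsilon$ always, and*

*(b) $\mathbb E[K_v]\le1+\delta$.*

We start from the exponential shifts of Miller, Peng and Xu [21], which give (b) alone, as in [3]. Slowly varying partitions of unity are a standard tool in metric geometry; see Lee and Naor [19]. The point of the lemma is to obtain both properties at the optimal radius, even near nodes where many clusters meet.

### 2.1 The construction

If $n<12/\delta$, we make each connected component a single cluster, which takes $O(1/\delta)$ rounds. Assume now that $n\ge12/\delta$, and set

$$\eta=\epsilon/30,\qquad \lambda=\eta\delta/100,\qquad D=4\ln n/\eta .$$

Each node $i$ draws an independent exponential variable of rate $\lambda$ and truncates it at $3\ln n/\lambda$. Call the result $r_i$. Define

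$$z_i(v)=\max\{r_i-\operatorname{dist}(i,v),\,-D\},\qquad p_i(v)=\frac{e^{\eta z_i(v)}}{\sum_{i'}e^{\eta z_{i'}(v)}} .$$

Each $z_i$ changes by at most one across a link, so

$$p_i(u)\le e^{2\eta\operatorname{dist}(u,v)}\,p_i(v). \tag{1}$$

We now discard half of the mass of $p(v)$. Let $\theta(v)$ be the unique number with

$$\sum_i\min\{p_i(v),\theta(v)\}=\tfrac12, \tag{2}$$

and put $\phi_i(v)=2\max\{p_i(v)-\theta(v),0\}$. By (2), these values sum to one.

### 2.2 Analysis

We use a known property of exponential shifts [20], and include its short proof.

**Lemma 2** *Consider finitely many values $r_i-d_i$, where the $d_i$ are fixed and the $r_i$ are independent exponential variables of rate $\lambda$. Let $M(w)$ count the values, other than the largest, that are within $w$ of the largest. Then $\Pr[M(w)\ge k]\le(1-e^{-\lambda w})^k$.*

*Proof:* We may assume that there are more than $k$ values. Condition on the $(k+1)$-st largest value $t$ and on which $k$ values exceed it. By memorylessness these $k$ values are independent, and each is $\max\{t,-d_i\}$ plus an exponential variable of rate $\lambda$. The event $M(w)\ge k$ requires all of them to be at most $t+w$. ■

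*Proof of Lemma 1:* Equation (2) gives $\theta(v)\ge1/(2n)$. If $z_i(v)=-D$, then $p_i(v)\le n^{-4}$ because $z_v(v)\ge0$, and hence $\phi_i(v)=0$. The radius is therefore at most $3\ln n/\lambda+D$. All nodes farther from $v$ have $z_i(v)=-D$, so $v$ can compute its values within this many rounds.

For (a), let $u_0$ minimize $\theta$ over $N(v)$. For every $u\in N(v)$, inequality (1) gives

$$\phi_i(u)\le2\max\{e^{12\eta}p_i(u_0)-\theta(u_0),0\}\le\phi_i(u_0)+2(e^{12\eta}-1)p_i(u_0).$$

Maximizing over $u$ and summing over $i$, we obtain $\sum_i\psi_i(v)\le1+2(e^{0.4\epsilon}-1)\le1+\epsilon$.

For (b), let $i^*$ maximize $z_i(v)$, and put

$$\rho_i=e^{\eta(z_i(v)-z_{i^*}(v))/2},\qquad R=\sum_{i\ne i^*}\rho_i .$$

We have $p_i(v)\le\rho_i^2$, so (1) gives $\sqrt{p_i(u)}\le e^{3\eta}\rho_i$ for $u\in N(v)$. Bounding each minimum in (2) by a geometric mean yields

$$\tfrac12\le\sqrt{\theta(u)}\;e^{3\eta}(1+R).$$

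If $\phi_i(u)>0$, then $\sqrt{\theta(u)}<e^{3\eta}\rho_i$. Thus every $i$ counted by $K_v$ satisfies $1\le2e^{6\eta}\rho_i(1+R)\le2.5\,\rho_i(1+R)$. Summing over those $i\ne i^*$ gives

$$K_v-1\le2.5\,(R+R^2). \tag{3}$$

Apply Lemma 2 to the untruncated shifts in the component of $v$, with $d_i=\operatorname{dist}(i,v)$. Let $g_i$ be the gap between the largest value and the $i$-th. Let $R_0=\sum e^{-\eta g_i/2}$, where the sum omits the maximizer.

If $w$ is an independent exponential variable of rate $\eta/2$, then $R_0=\mathbb E_w[M(w)]$. For fixed $w$, Lemma 2 gives

$$\mathbb E[M(w)+M(w)^2]\le\sum_{k\ge1}2k(1-e^{-\lambda w})^k=2(e^{2\lambda w}-e^{\lambda w}).$$

By Jensen's inequality,

$$\mathbb E[R_0+R_0^2]\le2\,\mathbb E_w[e^{2\lambda w}-1]=\frac{8\lambda}{\eta-4\lambda}\le\frac{\delta}{10}.$$

If no shift is truncated, then $R\le R_0+ne^{-\eta D/2}=R_0+1/n$, and (3) gives $K_v-1\le5(R_0+R_0^2)+5/n$. Some shift is truncated with probability at most $n^{-2}$, and $K_v\le n$ always. Hence $\mathbb E[K_v]\le1+\delta/2+6/n\le1+\delta$. ■

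## 3 A distributed approximation scheme

The algorithm has two phases. The *selection phase* fixes $x$ and computes a fractional $y$, which suffices for Theorem 1. The *assignment phase* rounds $y$ in the case of capCov.

### 3.1 Selection phase

Fix a soft decomposition, and let $J_i$ be the set of demand rows $j$ with $\phi_i(j)>0$. The subinstance $I_i$ drops all other demand rows. It keeps

- the variables that occur in $J_i$, and
- the $x$-variables that share a capacity row with a $y$-variable occurring in $J_i$.

All other variables are set to zero. Node $i$ gathers $I_i$ and computes an $\alpha$-approximate solution $(x^i,y^i)$, where $\alpha=1$ if local computation is unrestricted.

For a $y$-variable $f$, let $\omega_i(f)$ be the largest value of $\phi_i$ on a demand row containing $f$, or zero if there is no such row. The output is

$$x=\max_i x^i\ \ \text{(coordinatewise)},\qquad y_f=\sum_i\omega_i(f)\,y^i_f .$$

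The number of rounds is proportional to the radius of the decomposition.

Fix an optimal solution of the whole program, and let $o_v$ be the contribution of variable $v$ to its cost. The next lemma applies to both divisible and indivisible programs.

**Lemma 3** *Every $I_i$ is feasible. The output satisfies all demand rows, and it violates capacity row $h$ by a factor of at most $\sum_i\psi_i(h)$. Its cost is at most*

$$Z:=\sum_i(c\cdot x^i+d\cdot y^i)\le\alpha\sum_vK_v\,o_v .$$

*Proof:* Restrict the optimal solution to the variables kept in $I_i$. The rows of $J_i$ keep all their variables. A capacity row either keeps all its $x$-variables or has left-hand side zero. So the restriction is feasible for $I_i$.

Every kept variable $v$ is within distance 3 of $J_i$, so $\psi_i(v)>0$. Thus $v$ is kept at most $K_v$ times, which gives the bound on $Z$. The output costs at most $Z$ because $\omega_i\le1$.

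Let $j$ be a demand row. On the variables of $j$, the output dominates the convex combination $\sum_i\phi_i(j)(x^i,y^i)$. Each solution with a positive coefficient satisfies row $j$, and hence so does the output.

Let $h$ be a capacity row. Every $y$-variable $f$ of $h$ has $\omega_i(f)\le\psi_i(h)$. Therefore

$$P_hy\le\sum_i\psi_i(h)P_hy^i\le\sum_i\psi_i(h)\,(b_h+P'_hx).\qquad■$$

*Proof of Theorem 1:* Use Lemma 1 with $\delta/100$ in place of $\delta$. The vector $x$ is integral and at most $u$, and by Lemma 3 the violation is at most $1+\epsilon$. The excess $\sum_v(K_v-1)o_v$ is nonnegative and has mean at most $\delta\,\mathtt{opt}/100$. This gives the bound in expectation, and Markov's inequality gives it with probability $0.99$.

For the deterministic version we use conditional expectations, as in [13]. The $i$-th term of $Z$ depends only on the input and the shifts within some distance $r=O(\log n/(\epsilon\delta))$ of $i$.

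By [22], one can deterministically partition a graph in polylogarithmic time into clusters of polylogarithmic weak diameter, properly colored with $O(\log n)$ colors. Apply this to the $2r$-th power of the network. Then no term of $Z$ depends on two clusters of the same color.

Process the colors in order, and let each cluster fix its shifts so that the conditional expectation of $Z$ does not increase. This takes $r(\log n)^{O(1)}$ rounds and ends with $Z\le(1+\delta)\alpha\,\mathtt{opt}$. Property (a) of Lemma 1 holds for every choice of shifts. ■

We remark that the overlaps need not be paid for in full when $x$ is fractional. Consider the linear relaxation of capVC, with constraints $y_{eu}+y_{ev}\ge1$, $y_{ev}\le x_v\le1$ and $\sum_ey_{ev}\le B_vx_v$. Use Lemma 1 with $\delta=1$, and solve $I_i$ with weights $\psi_i(v)\mathtt{wt}_v$. Output $y$ as above, and $x_v=\min\{1,\sum_i\psi_i(v)x^i_v\}$. By (a), the cost and the loads both exceed their targets by a factor of at most $1+\epsilon$. This takes $O(\log n/\epsilon)$ rounds.

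### 3.2 Assignment phase

Write a capCov instance as an indivisible program with binary $x_v$, demand rows $\sum_vy_{jv}\ge1$, and capacity rows

$$y_{jv}\le x_v,\qquad \sum_js_{jv}y_{jv}\le B_vx_v .$$

The network of this program has polynomial size, which we make known to all nodes by padding with isolated nodes. The original network simulates it with constant overhead.

In the selection phase, each $I_i$ returns a set $C_i$ of servers and an assignment $\pi_i$ of its clients. The output is $C=\bigcup_iC_i$ and $y_{jv}=\sum_{i:\pi_i(j)=v}\phi_i(j)$. It satisfies

$$\sum_vy_{jv}=1,\qquad\sum_js_{jv}y_{jv}\le(1+\epsilon)B_v. \tag{4}$$

Every pair with $y_{jv}>0$ is used by some $\pi_i$. Hence $C$, together with *any* assignment supported on such pairs, costs at most $Z$. It remains to control the loads.

The next lemma is the distributed Hall theorem of Brandt et al. [2], with their degree condition replaced by expansion. The proof follows their ideas.

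**Lemma 4** *Consider a bipartite network of at most $n$ clients and any number of slots, in which every set $S$ of clients has at least $(1+\epsilon)|S|$ neighbors. A matching that covers all clients can be found deterministically in $O(\log n/\epsilon)$ rounds.*

*Proof:* Say that a slot *belongs* to $S$ if all its neighbors are in $S$. Call $S$ *closed* if it can be matched into slots that belong to it. Fix a client $j$, let $X_t$ be the set of clients within distance $2t$ of $j$, and let $T=\lceil\log_{1+\epsilon}n\rceil$.

Starting from $S=X_T$, client $j$ repeatedly finds a maximum matching of $S$ into the slots belonging to $S$ and discards the unmatched clients. No member of a closed subset $S'\subseteq S$ is discarded, since rematching $S'$ into its own slots would then enlarge the matching. The process therefore ends with the largest closed subset $S_j$ of $X_T$.

We claim that $j\in S_j$. Suppose not, and put $Y_t=X_t\setminus S_j$. Since $|Y_0|=1$ and $|Y_T|\le n$, some $t<T$ has $|Y_{t+1}|\le(1+\epsilon)|Y_t|$.

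For $Y\subseteq Y_{t+1}$, let $\Gamma(Y)$ be the set of slots that belong to $S_j\cup Y$ and have a neighbor in $Y$. All neighbors of $Y_t$ lie in $\Gamma(Y_{t+1})$, so $|\Gamma(Y_{t+1})|\ge|Y_{t+1}|$. Choose a minimal nonempty $Y$ with $|\Gamma(Y)|\ge|Y|$.

Let $Y'\subseteq Y$ be nonempty. The slots of $\Gamma(Y)$ with no neighbor in $Y'$ lie in $\Gamma(Y\setminus Y')$, so by minimality there are at most $|Y|-|Y'|$ of them. Thus $Y'$ has at least $|Y'|$ neighbors in $\Gamma(Y)$. By Hall's theorem, $Y$ can be matched into $\Gamma(Y)$. None of these slots belongs to $S_j$, so $S_j\cup Y$ is closed. This contradiction proves the claim.

Each client now finds the smallest identifier $j$ such that $S_j$ contains it, and takes its slot from the matching of $S_j$. Suppose that two clients take the same slot, from $S_j$ and $S_{j'}$ respectively. The slot belongs to both sets, so both clients lie in both sets, and therefore $j=j'$. But a single matching does not use a slot twice. ■

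*Proof of Theorem 2:* A client that has a pair with $y_{jv}>0$ and $s_{jv}=0$ takes that pair. For the other clients we use the slot construction of Shmoys and Tardos [23].

Each server $v$ lays intervals of lengths $(1+\epsilon)y_{jv}$ end to end, in order of nonincreasing size. It cuts the result into slots of length one, the last possibly shorter. A client is adjacent to every slot that one of its intervals meets in positive length.

By (4), the intervals of a set $S$ of clients have total length $(1+\epsilon)|S|$. So Lemma 4 applies, and we assign each client to the server of its slot.

With sizes in $\{0,1\}$, server $v$ has at most $\lceil(1+\epsilon)^2B_v\rceil$ slots. For general sizes, the client matched to a slot other than the first has size at most the length-weighted average size in the preceding slot. The load is therefore at most $\max_js_{jv}+(1+\epsilon)^2B_v$. Running both phases with $\epsilon/3$ in place of $\epsilon$ completes the proof. ■

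## 4 A lower bound

We combine the layered graphs of [16] with the subdivided high-girth graphs of [15, 10, 3]. A layered graph transmits a constraint over distance about $1/\epsilon$. On its own, however, it lets an algorithm use the permitted overload to save a constant fraction of the cost, which would hide an error of $\delta$. We prevent this saving with gadgets that force an almost all-or-nothing choice.

Let

$$L=\Big\lfloor\frac1{4\epsilon}\Big\rfloor,\qquad \ell=\Big\lfloor\frac1{2000\delta}\Big\rfloor,\qquad B=2q,$$

where $q$ is a prime between $2/(\epsilon\delta)$ and $4/(\epsilon\delta)$. Then $q\ge16000\,\ell L$. Call a vertex set $C$ *admissible* if the edges can be fractionally assigned to endpoints in $C$ with loads at most $(1+2\epsilon)B$. This bound is at least $\lceil(1+\epsilon)B\rceil$.

Let $g=\lfloor\frac15\log_{12}n\rfloor$. By [9], there is a 12-regular graph $H$ of girth at least $g$ with $N\le12^g$ vertices. It has $m=6N$ edges, and the girth forces $m=\Omega(11^{g/2})$.

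Give each edge of $H$ a sign $\sigma_e\in\{+1,-1\}$. Replace each edge $e$ by a path of $\ell$ edges, one of sign $\sigma_e$ and the others of sign $+1$. The resulting signed graph $H'$ has $n'\le\ell m$ vertices. We build a graph $G_\sigma$ from two kinds of gadgets.

*Switches.* Each vertex $a$ of $H'$ becomes a bipartite graph with *sides* $U_a^+$ and $U_a^-$, both copies of $\mathbb F_q^2$. Vertices $(s,t)$ and $(s',t')$ on opposite sides are adjacent if $t+t'=ss'$. This graph is $q$-regular, and exchanging its sides is an automorphism.

*Wires.* A wire between two sides consists of $L$ new layers of $B$ vertices each, with complete bipartite graphs between consecutive layers. The first layer is joined to one side by $B^2=4q^2$ edges, with $B$ at each layer vertex and 4 at each side vertex. The last layer is joined to the other side in the same way. All wires use the same pattern. For each edge $ab$ of $H'$ with sign $\tau$, and each $s\in\{+1,-1\}$, we place a wire between $U_a^{s}$ and $U_b^{-\tau s}$.

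There are $2\ell mLB\le q^2m/4000$ layer vertices. The total number of vertices is at most $3q^2\ell m\le N/(\epsilon\delta)^3\le n$, and we add isolated vertices to reach $n$. All weights are 1 and all capacities are $B$. The hard instance is $G_+$, in which all signs are $+1$.

**Lemma 5** *The instance $G_+$ is feasible, and $(1+\delta)\mathtt{opt}\le q^2n'+q^2m/1000$.*

*Proof:* Buy all sides $U_a^+$ and all layer vertices. Each wire has one bought side. Assign each edge of the wire to its endpoint nearer to that side, and assign each switch edge to its bought endpoint. A layer vertex receives $B$ edges, and a side vertex at most $q+48\le B$. Hence $\mathtt{opt}\le q^2n'+q^2m/4000$. The claim follows from $\delta n'\le m/2000$. ■

Given any vertex set $C$, let $\chi(a)$ be the sign of the side of switch $a$ that contains more vertices of $C$. Ties are broken by independent fair coins. An edge $ab$ of $H$ or $H'$ with sign $\tau$ is *frustrated* if $\chi(b)\ne\tau\chi(a)$. Let $X$ be the number of frustrated edges of $H$.

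**Lemma 6** *If $C$ is admissible, then $|C|\ge q^2n'+q^2X/96$.*

*Proof:* A switch is regular and bipartite, so it has a perfect matching. It therefore contains at least $q^2$ vertices of $C$.

Let $F$ and $F'$ be the sets of vertices outside $C$ on its two sides. No edge joins them. A uniformly random vertex of one side is adjacent to a given opposite vertex with probability $1/q$, and to two given ones with probability at most $1/q^2$. By Chebyshev's inequality, if $F$ is nonempty, a random vertex opposite to $F$ has no neighbor in $F$ with probability at most $q/|F|$. Hence $|F||F'|\le q^3$. The side $U_a^{\chi(a)}$ thus has at least $q^2-q^{3/2}\ge7q^2/8$ vertices in $C$.

A wire has $(L+1)B^2$ edges, and its layers absorb at most $(1+2\epsilon)LB^2\le(L+\frac12)B^2$ of them. Its two sides must absorb at least $B^2/2=2q^2$, at most four per vertex. So one of these sides has at least $q^2/4$ vertices in $C$.

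If an edge $ab$ of $H'$ is frustrated, one of its wires joins $U_a^{-\chi(a)}$ to $U_b^{-\chi(b)}$. Then one of the switches $a,b$ has at least $7q^2/8+q^2/4=9q^2/8$ vertices in $C$.

Every frustrated edge of $H$ has a frustrated edge on its path, and every switch lies on at most 12 paths. So at least $X/12$ switches have an excess of $q^2/8$ or more. ■

*Proof of Theorem 3:* Let $h=\lfloor g/10\rfloor$, and consider an algorithm that runs for at most $h\ell L=\Theta(\log n/(\epsilon\delta))$ rounds.

Give the vertices independent uniform identifiers in $[n^3]$ and random port numbers. Each vertex decides whether to join $C$ as a function of its view, including the random bits in it. On views where the algorithm is undefined, such as those with repeated identifiers, the vertex does not join. This defines $C$, $\chi$ and $X$ on every $G_\sigma$.

We first choose a signing. For a fixed $\chi$ and uniformly random signs, Hoeffding's inequality gives $\Pr[X<m/4]\le e^{-m/8}<2^{-N}$. Hence some $\sigma$ has $X\ge m/4$ for every $\chi$.

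Fix an edge $ab$ of $H$. The edges of $H$ that have an endpoint within distance $h$ of $\{a,b\}$ form a tree. The switches of adjacent vertices of $H$ are at distance at least $\ell(L+1)$. So the views of all vertices in the switches $a$ and $b$ lie within the gadgets of this tree.

On the subdivided tree we can choose vertex signs $\gamma$ so that each edge $uv$ has sign $\gamma_u\gamma_v$. Exchanging the sides of all switches with $\gamma=-1$ maps this part of $G_\sigma$ isomorphically onto the corresponding part of $G_+$. It also preserves frustration. Therefore $ab$ is frustrated with the same probability in both graphs. Summing over all edges, we find that $\mathbb E[X]\ge m/4$ in $G_+$.

Edges with disjoint trees are frustrated independently, and each tree meets $O(12^{2h})=o(m)$ others. Thus the variance of $X$ is $o(m^2)$, and $X\ge m/8$ with probability $1-o(1)$. The identifiers are distinct with probability $1-o(1)$, so the same conclusion holds for some fixed choice of distinct identifiers and ports.

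When $X\ge m/8$, Lemma 6 shows that an admissible $C$ has at least $q^2n'+q^2m/768$ vertices. By Lemma 5 this exceeds $(1+\delta)\mathtt{opt}$. If $C$ is always admissible, then $\mathbb E|C|\ge q^2n'+(1-o(1))q^2m/768$, which also exceeds $(1+\delta)\mathtt{opt}$ for large $n$. ■

## 5 Indivisible programs

This section proves the two parts of Theorem 4.

### 5.1 The algorithm

Put $\lambda=\frac1{12}\min\{(100n)^{-1/k},\,\delta/100\}$, and draw exponential shifts $r_i$ of rate $\lambda$. With probability at least $0.99$, all of them are at most $\ln(100n)/\lambda$. We count the opposite event as a failure.

Let $\phi_i(v)=1$ if $i$ maximizes $r_i-\operatorname{dist}(i,v)$, and $\phi_i(v)=0$ otherwise. Run the selection phase with integral local solutions. This takes $O(\log n/\lambda)$ rounds. The output is integral, and by Lemma 3 it violates capacity row $h$ by a factor of at most $K_h$.

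If $i$ is the maximizer at some node of $N(v)$, then its value at $v$ is within 6 of the maximum there. Lemma 2 therefore gives

$$\Pr[K_v>k]\le(6\lambda)^k\le\frac1{100n},\qquad \mathbb E[K_v]-1\le e^{6\lambda}-1\le\frac\delta{100}.$$

By a union bound, the violation exceeds $k$ with probability at most $0.01$. By Markov's inequality, the cost exceeds $(1+\delta)\mathtt{opt}$ with probability at most $0.01$. This proves part (i). ■

### 5.2 A topological lower bound

We use Dold's theorem [7] in the following form. Let $q$ be prime, and let $\mathbb Z_q$ act freely on a $(k-1)$-connected finite simplicial complex and on a finite simplicial complex of dimension at most $k-1$. Then there is no equivariant continuous map from the first complex to the second.

Consider a $T$-round algorithm. Choose a prime $q$ with $k<q\le2k$, and put $M=(k+1)(T+3)$.

Let $\mathcal K$ be the join of $k+1$ copies of the discrete space $\mathbb Z_q$. As a join of $k+1$ nonempty spaces, it is $(k-1)$-connected. A point of $\mathcal K$ is a point $(t_0,\dots,t_k)$ of the standard simplex, together with a *tag* in $\mathbb Z_q$ for each $r$ with $t_r>0$. The group acts freely by adding the same element to all tags.

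The edgewise subdivision [8] triangulates the standard simplex into $M^k$ simplices, on each of which every $t_r$ varies by at most $1/M$. Using it on all $q^{k+1}$ facets gives an invariant triangulation of $\mathcal K$.

The program $\Pi$ has an integer variable $y_v$ for each vertex $v$ of this triangulation. It has the following rows.

- For each orbit $O$ of vertices, the demand row $\sum_{v\in O}y_v\ge1$.
- For each $k$-simplex $\{v_0,\dots,v_k\}$ and all distinct $g_0,\dots,g_k\in\mathbb Z_q$, the capacity row $\sum_sy_{v_s+g_s}\le1$.

The variables of a capacity row have different $t$-coordinates, so all coefficients are 0 or 1. For $0\le r\le k$, let $\Pi_r$ be obtained from $\Pi$ by deleting the variables with $t_r=0$ and all rows that contain one of them.

**Lemma 7** *Every $\Pi_r$ is feasible. On the other hand, every nonnegative integer vector that satisfies the demand rows of $\Pi$ has value at least $k+1$ on some capacity row.*

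*Proof:* In $\Pi_r$, set $y_v=1$ if the $r$-th tag of $v$ is zero, and $y_v=0$ otherwise. Each orbit contains exactly one vertex with $y_v=1$. In a surviving capacity row, the vertices $v_s$ share their $r$-th tag. The translates $v_s+g_s$ therefore have distinct $r$-th tags, and at most one of these is zero.

Now let $y$ satisfy the demand rows of $\Pi$, and pick in each orbit a representative with $y\ge1$. Define $\kappa(v)\in\mathbb Z_q$ by requiring $v-\kappa(v)$ to be the representative of the orbit of $v$. This labeling is equivariant.

Suppose that no simplex has $k+1$ distinct labels. Then $\kappa$ is a simplicial map to the complex of subsets of $\mathbb Z_q$ of size at most $k$. That complex has dimension $k-1$, and the action on it is free because $q$ is a prime larger than $k$. This contradicts Dold's theorem.

So some simplex $\{v_0,\dots,v_k\}$ has distinct labels. Its capacity row with $g_s=-\kappa(v_s)$ contains $k+1$ representatives. ■

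*Proof of Theorem 4(ii):* The triangulation has $q^{k+1}M^k$ simplices of dimension $k$, so $\Pi$ has at most $2q^{2k+2}M^k$ nodes. Hence $k+1$ copies of $\Pi$ have at most $(128k^3(T+3))^k$ nodes. Suppose that this number is at most $n$.

Say that a row *fails* if one of its variables does not output a nonnegative integer within $T$ rounds, if it is an unsatisfied demand row, or if it is a capacity row of value at least $k+1$. When the algorithm is run on $\Pi$ with parameter $n$, Lemma 7 shows that some row always fails.

Say that a row has *type* $r$ if one of its variables has $t_r\ge1/(k+1)$. Every row has a type. So for some $r$, a row of type $r$ fails with probability at least $1/(k+1)$.

Variables in a common row differ in $t_r$ by at most $1/M$. By the choice of $M$, all variables within distance $T+3$ of a row of type $r$ have $t_r>0$. The variables of such a row therefore have the same $T$-round views in $\Pi$ and in $\Pi_r$. Thus the algorithm fails on $\Pi_r$ with probability at least $1/(k+1)$.

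Apply this argument with $k+1$ disjoint sets of identifiers. Take the disjoint union of the resulting feasible programs, and pad it to $n$ nodes with isolated variables. The components fail independently, so the algorithm succeeds with probability at most $(1-\frac1{k+1})^{k+1}<1/2$.

An algorithm that succeeds with probability at least $1/2$ must therefore satisfy $(128k^3(T+3))^k>n$. ■
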